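\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title[Risk-Averse Control in Polylogarithmic Memory]
{Risk-Averse Elliptic Optimal Control at Multilevel Monte Carlo Cost in Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
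Multilevel stochastic gradient methods for control under uncertainty store fields on the finest mesh, so their memory grows like a power of the inverse tolerance. We show that this can be avoided. We consider distributed, box-constrained control of a uniformly elliptic random diffusion equation on the unit cube in $d\le3$ dimensions, with the entropic risk measure and uniform $H^{1+t}$ regularity, $0<t\le1$. In exact arithmetic, with repeated unit-cost access to element integrals of the data, our method writes out a control with root mean square error $\eps$ while storing only polylogarithmically many numbers. For fixed risk aversion its work is $O(\eps^{-2})$ if $4t>d$, which includes Lipschitz coefficients in three dimensions, and $O(\eps^{-d/(2t)})$ up to logarithms otherwise. These are the exponents of multilevel Monte Carlo with unlimited memory. The method uses a new gradient estimator. For the usual batch gradient, evaluated to high accuracy on a worst-case batch larger than the memory, we prove a quadratic time--memory lower bound in one dimension.
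\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal control of a partial differential equation (PDE) with random coefficients requires many PDE solves on fine meshes. Multilevel Monte Carlo (MLMC) gradient estimates \cite{Giles,VBV} reduce this work to about that of a single expectation. Baumgarten, Guth, Schneiderhan and Vanzan \cite{BGSV} carried the multilevel stochastic gradient descent (MLSGD) method of \cite{BS} over to the entropic risk measure and to three dimensions. They prove linear convergence under an accuracy condition on the gradient, and MLMC complexity for an idealized variant. They identify memory as a major obstacle to larger computations.

Memory also enters the theory of these methods. If the finite element error is of order $h^\alpha$, accuracy $\eps$ requires fields with $\eps^{-d/\alpha}$ unknowns. The error attainable by MLSGD is therefore bounded from below by a negative power of the memory budget, however much time is available; see \cite{BS} and \cite[Corollary~1]{B}. We ask whether this limit belongs to the control problem or only to the algorithms.

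For one deterministic equation, Brandt's segmental refinement \cite{Brandt,BD,ABKS} replaces storage by recomputation on overlapping patches; see \cite{BKMT} for another way of reducing multigrid storage. Under uncertainty there is a further obstacle. A gradient estimate averages $M$ fields with $n$ unknowns each, and on intermediate levels both $M$ and $n$ are powers of $1/\eps$. Adding the fields one after another takes memory $n$. Running the solvers side by side takes memory $M$. Restarting all solvers for each small block of the output multiplies the work by almost $n$. In addition, every sample of the next gradient has to read a control that is itself made of such averages.

This paper makes three contributions. First, we construct a gradient estimator whose fine-scale components can be evaluated cube by cube, without keeping any information about a sample from one cube to the next. Each evaluation zooms in on its cube through a fixed number of shifted elliptic solves.

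Second, we build an optimization method on this estimator and show that it removes the memory limit for the elliptic model problem (Theorem~\ref{thm:main}). We treat distributed controls with box constraints on the unit cube, under the regularity Assumption~\ref{ass:reg} and in the computational model of Subsection~\ref{sec:model}. For Lipschitz coefficients in three dimensions, as in the experiments of \cite{BGSV}, the memory drops from $\eps^{-3/2}$ to a power of $|\log\eps|$ and the work remains $O(\eps^{-2})$. The work bound holds for every run. As in \cite{BGSV}, constants depend on the risk-aversion parameter.

Third, we show that the obstacle cannot be overcome by a better linear solver alone. Already in one dimension, there are batches whose usual gradient estimate cannot be evaluated to high accuracy in small memory without nearly quadratic work (Theorem~\ref{thm:lower}).

Several ingredients come from earlier work. Sampling each scale of the output separately goes back to Heinrich \cite{Heinrich}, and our estimator has a multi-index structure as in \cite{HNT}. Telescoping over recomputed iterates is the idea of multilevel Picard methods \cite{EHJK}. Local correction of a coarse global solution appears in \cite{XZ}, and the smoothing of the optimality system is used in \cite{Hack80}. For a single solve we combine segmental refinement with the localized elimination of \cite{MP,Owhadi}. That solver is only a tool here, and we include its proof because we need a precise form of its cost.

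Section~\ref{sec:problem} presents the problem, the main theorem and the method. Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:impl} bounds work and memory. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:outlook} concludes.

\section{Risk-Averse PDE-constrained Optimization}\label{sec:problem}

Let $\cD=(0,1)^d$ with $d\in\{1,2,3\}$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\cD)$. The parameter $\xi$ is uniformly distributed on $[-1,1)^{\mathbb N}$. The coefficient $a(x,\xi)$ is measurable, with $0<a_{\min}\le a\le a_{\max}$. Let $\cA=-\operatorname{div}(a(\cdot,\xi)\nabla\,\cdot\,)$ be the self-adjoint operator with homogeneous Dirichlet conditions, and let $S=\cA^{-1}$. Given $g\in L^2(\cD)$, $\lambda,\theta>0$ and real numbers $u_-<u_+$, we minimize
\begin{equation}\label{eq:problem}
\cJ(u)=\frac1\theta\log\EE\Bigl[\exp\Bigl(\frac\theta2\|Su-g\|^2\Bigr)\Bigr]+\frac\lambda2\|u\|^2
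\end{equation}
over $U_{\rm ad}=\{u\in L^2(\cD):u_-\le u\le u_+\}$. The first term is smooth and convex, so there is a unique minimizer $u^\star$. The projection $\Pi$ onto $U_{\rm ad}$ is pointwise truncation.

\begin{assumption}\label{ass:reg}
There are $t\in(0,1]$ and $C_{\rm reg}$ such that
$\|v\|_{H^{1+t}(\cD)}\le C_{\rm reg}\|\cA^{(1+t)/2}v\|$
for all $\xi$ and all $v$ in the domain of $\cA^{(1+t)/2}$.
\end{assumption}

For uniformly Lipschitz coefficients this holds with $t=1$, by $H^2$ regularity on convex domains \cite{Grisvard}. For coefficients bounded in $C^{t'}(\overline\cD)$ with $t'<1$, it holds for every $t<t'$. Indeed, reflection leads to a periodic problem, for which $\|v\|_{H^{1+t}}\le C\|\cA v\|_{H^{t-1}}$ \cite[Chapter~9]{HackBook}, and interpolation between $L^2$ and $H^{-1}$ bounds the right-hand side.

We set
\begin{equation}\label{eq:exponents}
\alpha=2t,\qquad \nu=1+t,\qquad \kappa=\max\{2,d/\alpha\},\qquad |v|_\nu=\|\cA^{\nu/2}v\|.
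\end{equation}
Then $\alpha\le\nu\le2$ and $\nu\kappa>d$. The last inequality follows from $\nu>\alpha$ if $t<1$, and from $d\le3$ if $t=1$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $t$, $C_{\rm reg}$, $a_{\min}$, $a_{\max}$, $\lambda$, $\theta$, $u_\pm$ and $\|g\|$.

\subsection{Entropic risk measure}

For $z\in L^2(\cD)$ define
\[
Y(z)=\exp\bigl(\tfrac\theta2\|S\Pi z-g\|^2\bigr),\qquad
X(z)=Y(z)\,S(S\Pi z-g),\qquad
\cG(z)=-\frac{\EE[X(z)]}{\lambda\,\EE[Y(z)]}.
\]
On $U_{\rm ad}$ we have $\nabla\cJ(u)=\lambda(u-\cG(u))$. With $z^\star=\cG(u^\star)$, the optimality condition becomes
\[
u^\star=\Pi z^\star,\qquad z^\star=\cG(z^\star).
\]
The set $U_{\rm ad}$ is bounded, and $\|Sf\|_{H^\nu}\le C|Sf|_\nu\le C\|f\|$. Hence, uniformly in $\xi$,
\begin{equation}\label{eq:lip}
\begin{gathered}
1\le Y(z)\le C,\qquad \|X(z)\|_{H^\nu}\le C,\\
|Y(z)-Y(z')|+\|X(z)-X(z')\|_{H^\nu}+\|\cG(z)-\cG(z')\|_{H^\nu}\le C\|\Pi z-\Pi z'\|.
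\end{gathered}
\end{equation}
Convexity of the risk term gives
\begin{equation}\label{eq:mono}
\langle\cG(z)-\cG(z'),\Pi z-\Pi z'\rangle\le0 .
\end{equation}

\subsection{Computational model and main result}\label{sec:model}

\emph{Work} counts arithmetic operations, comparisons and evaluations of $\exp$, all in exact arithmetic. \emph{Memory} counts the numbers held at one time. The output is written once and cannot be read or changed afterwards.

The data are read-only. Let $\cQ_k$ be the partition of $\cD$ into dyadic cubes of side $2^{-k}$. The integral of $g$ or of $a(\cdot,\xi)$ against a polynomial of bounded degree over a dyadic cube costs one operation, and $\|g\|$ is known. Thus an element matrix has unit cost, which corresponds to the cost exponent $\gamma=d$ in \cite{BGSV}.

Samples must be reproducible. We use the pairwise independent sampling of \cite{CG}. A \emph{seed} is a pair $(\xi',\xi'')$ of independent copies of $\xi$, and the batch means belonging to it are
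\[
\EE_M[Z]=\frac1M\sum_{i=1}^M Z(\xi'+i\xi''),
\]
with addition modulo $2$ in each coordinate. For $i\ne i'$, the map $(\xi',\xi'')\mapsto(\xi'+i\xi'',\xi'+i'\xi'')$ is a continuous surjective endomorphism of a compact group, so it preserves Haar measure. The samples are therefore pairwise independent, and every square integrable $Z$ with values in a Hilbert space satisfies
\begin{equation}\label{eq:mc}
\rms{\EE_M[Z]-\EE[Z]}\le M^{-1/2}\rms{Z},\qquad\text{where }\rms{Z}=\bigl(\EE\|Z\|^2\bigr)^{1/2}.
\end{equation}
Seeds are part of the read-only data. If $a$ depends on a fixed finite number of parameters, as in the experiments of \cite{BGSV}, they also fit into the memory bound below.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:reg} hold, and let $\eps\in(0,1/2)$. In the model above, Algorithm~\ref{alg} with suitable parameters uses $O(|\log\eps|)$ seeds and writes out, cube by cube, a piecewise affine function $z$ with
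\[
\EE\|\Pi z-u^\star\|^2\le\eps^2 .
\]
In every run its memory is at most $C|\log\eps|^q$, and its work is at most
\[
\begin{cases}
C\eps^{-2},&4t>d,\\
C\eps^{-d/(2t)}|\log\eps|^q,&4t\le d.
\end{cases}
\]
The exponent $q$ depends only on $d$ and $t$.
\end{theorem}

With the multilevel rates $\alpha=2t$, $\beta=4t$ and $\gamma=d$, these are the powers of $\eps$ in the complexity bounds of \cite[Section~3]{BGSV}.

\subsection{Optimization method}\label{sec:method}

Let $V_\ell\subset H^1_0(\cD)$ be the space of continuous multilinear finite elements on $\cQ_\ell$. Let $P_k$ be the $L^2$ projection onto discontinuous piecewise affine functions on $\cQ_k$. We use the standard estimates
\begin{equation}\label{eq:approx}
\begin{aligned}
\|(I-P_k)v\|&\le C2^{-\nu k}\|v\|_{H^\nu}, && v\in H^\nu,\\
\inf_{w\in V_\ell}\bigl(\|v-w\|+2^{-\ell}\|\nabla(v-w)\|\bigr)&\le C2^{-\nu\ell}\|v\|_{H^\nu}, && v\in H^\nu\cap H^1_0 .
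\end{aligned}
\end{equation}
They follow by interpolation from the cases $\nu=1,2$; for the second, use the operator of \cite{SZ}.

Put $\sigma_k=4^k-1$ and $R_k=(\cA+\sigma_k)^{-1}$, so that $R_0=S$. For $\ell\ge k$, let $R_{k,\ell}$ be the Galerkin approximation of $R_k$ in $V_\ell$. Proposition~\ref{prop:solver} constructs linear maps $\widetilde R_{k,\ell}\colon L^2(\cD)\to V_\ell$ with
\begin{equation}\label{eq:tol}
\|\widetilde R_{k,\ell}f-R_{k,\ell}f\|\le16^{-\ell}\|f\| .
\end{equation}
The convergence analysis uses only this bound.

The method has positive integer parameters $N$, $T$, $M_*$ and $s<b$, and a step size $\tau$. In the end $N$ will be of order $|\log\eps|$, both $s$ and $b$ will be of order $\log N$, and the other parameters will be constants. Of an iterate $z$ we store only the \emph{coarse part} $P_bz$. Its \emph{details} $D_mz$, where
\[
D_m=P_{m+b+1}-P_{m+b},\qquad m\ge0,
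\]
are recomputed whenever they are needed. On a cube of $\cQ_m$, the function $D_mz$ is described by $O(2^{db})$ numbers. As in variational discretization \cite{Hinze}, the control $\Pi z$ is not discretized further.

\medskip\noindent\emph{Zooming in.}
Fix an integer $K\ge1$ with
\begin{equation}\label{eq:K}
d+\frac{d\nu}{\alpha K}\le\nu\kappa .
\end{equation}
For $m,j\ge0$ put
\[
k_i=\Bigl\lfloor\frac{im}K\Bigr\rfloor,\qquad
p_m=\Bigl\lceil\frac\nu\alpha\Bigl(b+\frac mK+1\Bigr)\Bigr\rceil,\qquad
\ell_i=k_i+j+p_m .
\]
Define $S_{m,j}f=v_{K-1}$, where $v_{-1}=0$ and
\begin{equation}\label{eq:zoom}
v_i=\widetilde R_{k_i,\ell_i}\bigl(f+\sigma_{k_i}v_{i-1}\bigr),\qquad 0\le i<K .
\end{equation}
The exact solution $Sf$ satisfies $Sf=R_k(f+\sigma_kSf)$ for every $k$, and $R_k$ acts essentially over distances of order $2^{-k}$. The $v_i$ are defined on all of $\cD$. To evaluate $v_{K-1}$ on one cube of $\cQ_m$, however, we will need the finer meshes only near that cube.

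With $y_j=\widetilde R_{0,j}\Pi z$, the sample quantities are
\begin{equation}\label{eq:samples}
\begin{gathered}
Y_j(z)=\exp\bigl(\tfrac\theta2\|y_j-g\|^2\bigr),\qquad X_j(z)=Y_j(z)\,\widetilde R_{0,j}(y_j-g),\\
X_{m,j}(z)=Y_j(z)\,D_mS_{m,j}(y_j-g).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Estimators.}
Suppose that iterates $z_0,\dots,z_{n-1}$ have been defined. Both estimators below pair coarse meshes with early iterates, which are cheap to recompute. Terms with index $j=-1$ are zero.

For the details, let
\[
L_{n,m}=\Bigl\lceil n+s-\frac\nu\alpha(m+b)\Bigr\rceil,
\]
and let $m_n$ be the least $m\ge0$ with $L_{n,m}<0$. Since $\nu\ge\alpha$ and $b>s$, we have $L_{n,m}\le n-1-m$ and $m_n\le n$. For $m<m_n$ set
\begin{equation}\label{eq:detail}
\Delta_{n,m}=\sum_{j=0}^{L_{n,m}}\EE_{M_j}\bigl[X_{m,j}(z_j)-X_{m,j-1}(z_{j-1})\bigr],
\qquad M_j=\bigl\lceil4^{\alpha(L_{n,m}-j)}\bigr\rceil .
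\end{equation}

For the coarse part at a point $z$, let $Z_j=(P_bX_j(z_j),Y_j(z_j))$ for $j<n$, and let $Z_n=(P_bX_{n+s}(z),Y_{n+s}(z))$. Set
\begin{equation}\label{eq:coarse}
\bigl(\widehat X_n(z),\widehat Y_n(z)\bigr)=\sum_{j=0}^n\EE_{M_j'}[Z_j-Z_{j-1}],
\qquad M_j'=\bigl\lceil M_*(j+1)^44^{\alpha(n-j)}\bigr\rceil .
\end{equation}
Truncating the denominator as in \cite{BGSV}, we put
\[
\widehat\cG_n(z)=-\frac{\widehat X_n(z)}{\lambda\max\{1,\widehat Y_n(z)\}} .
\]
Each call of \eqref{eq:coarse} draws a new seed.

\begin{algo}\label{alg}
Set $z_0=c_0=z_0^\perp=0$. For $n=1,\dots,N$:
\begin{enumerate}
\item Compute and store $\omega_n=\max\{1,\widehat Y_n(z_{n-1})\}$.
\item Draw a new seed for \eqref{eq:detail}. This defines
\[
z_n^\perp=-\frac1{\lambda\omega_n}\sum_{m<m_n}\Delta_{n,m},
\]
which is not stored.
\item Starting from $c^0=c_{n-1}$, compute
\[
c^{i+1}=(1-\tau)c^i+\tau\,\widehat\cG_n(c^i+z_n^\perp),\qquad 0\le i<T .
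\]
Store $c_n=c^T$, and define $z_n=c_n+z_n^\perp$.
\end{enumerate}
Finally, write out $z_N$.
\end{algo}

\section{Convergence analysis}\label{sec:conv}

We begin with a finite element estimate that is explicit in the shift.

\begin{lemma}\label{lem:fe}
For $\ell\ge k$ and $w=R_kf$ we have
$\|w-R_{k,\ell}f\|\le C2^{-\nu k-\alpha(\ell-k)}|w|_\nu$.
\end{lemma}

\begin{proof}
Since $\cA+\sigma_k\ge c4^k$ and $\nu\le2$, the spectral theorem gives
\begin{equation}\label{eq:spectral}
|R_kv|_\nu\le C2^{(\nu-2)k}\|v\|,\qquad |\sigma_kR_kv|_\nu\le|v|_\nu .
\end{equation}
As $\sigma_k\le4^\ell$, Assumption~\ref{ass:reg} and \eqref{eq:approx} show that the distance of a function $v$ from $V_\ell$ in the energy norm of $\cA+\sigma_k$ is at most $C2^{-t\ell}|v|_\nu$. Let $e=w-R_{k,\ell}f$. Galerkin orthogonality with the dual solution $R_ke$ yields
\[
\|e\|^2\le C2^{-\alpha\ell}|w|_\nu|R_ke|_\nu\le C2^{-\alpha\ell+(\nu-2)k}|w|_\nu\|e\| .
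\]
The claim follows because $\nu-2=\alpha-\nu$.
\end{proof}

The next proposition is the main approximation result. The details of $Sf$ on scale $m+b$ are bounded by $C2^{-\nu(m+b)}\|f\|$. The zoom \eqref{eq:zoom} finds them with an error that is smaller by the factor $2^{-\alpha j}$, although its first steps may be far less accurate than that.

\begin{proposition}\label{prop:zoom}
For all $m,j\ge0$,
\[
\|(I-P_{m+b})(Sf-S_{m,j}f)\|\le C2^{-\nu(m+b)-\alpha j}\|f\| .
\]
\end{proposition}

\begin{proof}
Let $\|f\|=1$, $y=Sf$ and $w_i=R_{k_i}(f+\sigma_{k_i}v_{i-1})$. We show by induction on $i<K$ that
\begin{equation}\label{eq:zoomind}
|y-w_i|_\nu\le C2^{-\alpha j},\qquad
\|w_i-v_i\|\le C2^{-\nu(k_{i+1}+b)-\alpha j}.
\end{equation}
The constants may grow with $i$, which is harmless because $K$ is fixed.

We have $w_0=y$. For $i\ge1$,
\[
y-w_i=\sigma_{k_i}R_{k_i}(y-w_{i-1})+\sigma_{k_i}R_{k_i}(w_{i-1}-v_{i-1}).
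\]
By \eqref{eq:spectral},
\[
|y-w_i|_\nu\le|y-w_{i-1}|_\nu+C2^{\nu k_i}\|w_{i-1}-v_{i-1}\|,
\]
which gives the first bound in \eqref{eq:zoomind}. In particular $|w_i|_\nu\le C$. The induction hypothesis also gives $\|v_{i-1}\|\le C$. Lemma~\ref{lem:fe} and \eqref{eq:tol} now imply
\[
\|w_i-v_i\|\le C2^{-\nu k_i-\alpha(j+p_m)}+C4^{k_i}16^{-\ell_i}\le C2^{-\nu k_i-\alpha(j+p_m)} .
\]
Since $\alpha p_m\ge\nu(b+k_{i+1}-k_i)$, the second bound follows.

Finally, $k_K=m$. Split $y-v_{K-1}=(y-w_{K-1})+(w_{K-1}-v_{K-1})$ and use \eqref{eq:zoomind}, together with \eqref{eq:approx} for the first term.
\end{proof}

We record the consequences for the samples. Lemma~\ref{lem:fe} with $k=0$ and \eqref{eq:tol} give, uniformly in $\xi$ and $z$,
\begin{equation}\label{eq:err1}
\|y_j-S\Pi z\|+|Y_j(z)-Y(z)|+\|X_j(z)-X(z)\|\le C2^{-\alpha j}.
\end{equation}
Moreover,
\begin{align*}
X_{m,j}(z)-D_mX(z^\star)={}&Y_j(z)D_m(S_{m,j}-S)(y_j-g)\\
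&+D_mS\bigl[Y_j(z)(y_j-g)-Y(z^\star)(Su^\star-g)\bigr].
\end{align*}
We have $\|D_mv\|\le\|(I-P_{m+b})v\|$. Proposition~\ref{prop:zoom} therefore bounds the first term, and \eqref{eq:approx}, \eqref{eq:lip} and \eqref{eq:err1} bound the second. The result is
\begin{equation}\label{eq:err2}
\|X_{m,j}(z)-D_mX(z^\star)\|\le C2^{-\nu(m+b)}\bigl(2^{-\alpha j}+\|z-z^\star\|\bigr).
\end{equation}

Step (3) of Algorithm~\ref{alg} is a perturbation of the iteration $\Psi(z)=(1-\tau)z+\tau\cG(z)$, a damped iteration for the normal map of \cite{Robinson}. We work with $z$ because the projection $\Pi$ would destroy the splitting into a coarse part and details.

\begin{lemma}\label{lem:damped}
There are constants $\tau\in(0,1)$ and $T\in\mathbb N$ such that the $T$-fold iterate of $\Psi$ satisfies $\|\Psi^T(z)-z^\star\|\le\frac18\|z-z^\star\|$ for all $z\in L^2(\cD)$.
\end{lemma}

\begin{proof}
Put $e=z-z^\star$, $w=\Pi z-\Pi z^\star$ and $v=\cG(z^\star)-\cG(z)$. Then $\Psi(z)-z^\star=e-\tau(e+v)$. The projection satisfies $\|w\|^2\le\langle w,e\rangle$. By \eqref{eq:mono} and \eqref{eq:lip}, we have $\langle w,v\rangle\ge0$ and $\|v\|\le C_0\|w\|$ for some $C_0\ge1$. With $\mu=C_0^{-2}$, define
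\[
\mathcal V(e)=\frac\mu2\|e\|^2+\int_\cD\int_0^{e(x)}\bigl(\Pi(z^\star(x)+r)-\Pi z^\star(x)\bigr)\,dr\,dx .
\]
Then $\frac\mu2\|e\|^2\le\mathcal V(e)\le\|e\|^2$, and the gradient $\nabla\mathcal V(e)=\mu e+w$ is $2$-Lipschitz. Furthermore,
\[
\langle\mu e+w,e+v\rangle\ge\mu\|e\|^2-\mu C_0\|e\|\|w\|+\|w\|^2\ge\tfrac\mu2\|e\|^2 .
\]
For $\tau=\mu/(4(1+C_0)^2)$ it follows that
\[
\mathcal V(e-\tau(e+v))\le\mathcal V(e)-\tfrac{\tau\mu}2\|e\|^2+\tau^2(1+C_0)^2\|e\|^2
\le\bigl(1-\tfrac{\tau\mu}4\bigr)\mathcal V(e).
\]
Choose $T$ with $\frac2\mu(1-\frac{\tau\mu}4)^T\le\frac1{64}$.
\end{proof}

We fix these values of $\tau$ and $T$. By \eqref{eq:lip} there is a constant $C_*\ge\max\{1,\|z^\star\|\}$. Put $\eps_n=C_*2^{-\alpha n}$.

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass:reg} there is a constant $\eta_0\in(0,1]$ with the following property. If
\begin{equation}\label{eq:eta}
\eta\coloneqq M_*^{-1/2}+N^22^{-\alpha s}+2^{-\nu b}\le\eta_0,
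\end{equation}
then the iterates of Algorithm~\ref{alg} satisfy $\rms{z_n-z^\star}\le\eps_n$ for $0\le n\le N$.
\end{theorem}

\begin{proof}
The case $n=0$ holds by the choice of $C_*$. Assume the claim for all indices below $n$. The seed of each estimator is independent of the controls that appear in it. We may therefore apply \eqref{eq:mc} conditionally on the earlier seeds. Different levels are combined by the triangle inequality, so they may share a seed.

\emph{The coarse estimator.}
Let $z$ depend only on earlier seeds. By \eqref{eq:lip} and \eqref{eq:err1}, we have $\rms{Z_j-Z_{j-1}}\le C\eps_j$ for $j<n$, and $\rms{Z_n-Z_{n-1}}\le C(\eps_n+\rms{z-z^\star})$. The conditional mean of \eqref{eq:coarse} is within $C2^{-\alpha(n+s)}$ of $(P_b\EE[X(z)],\EE[Y(z)])$, where the expectations are over $\xi$ alone. Since $\sum_j(j+1)^{-2}<\infty$, the total error is at most $C\eta(\eps_n+\rms{z-z^\star})$. Both denominators are at least one and $X$ is bounded, so
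\begin{equation}\label{eq:coarseerr}
\rms{\widehat\cG_n(z)-P_b\cG(z)}\le C\eta\bigl(\eps_n+\rms{z-z^\star}\bigr).
\end{equation}
The same error bound at $z=z_{n-1}$, together with \eqref{eq:lip}, gives
\begin{equation}\label{eq:omega}
\rms{\omega_n-\EE[Y(z^\star)]}\le C\eps_n .
\end{equation}

\emph{The details.}
Write $\overline X=\EE[X(z^\star)]$ and $L=L_{n,m}$. By \eqref{eq:err2}, the $j$-th difference in \eqref{eq:detail} has root mean square norm at most $C2^{-\nu(m+b)}\eps_j$. For $j=0$ we also use $\|D_mX(z^\star)\|\le C2^{-\nu(m+b)}$ here. The bias is bounded by \eqref{eq:err2} with $j=L$. Hence
\[
\rms{\Delta_{n,m}-D_m\overline X}
\le C2^{-\nu(m+b)}\Bigl(\eps_L+\sum_{j=0}^LM_j^{-1/2}\eps_j\Bigr)
\le CN2^{-\alpha s}\eps_n .
\]
There are at most $N$ values of $m$. The omitted details satisfy $\|(I-P_{m_n+b})\overline X\|\le C2^{-\alpha s}\eps_n$, because $\nu(m_n+b)\ge\alpha(n+s)$. Using \eqref{eq:omega}, $\omega_n\ge1$ and $\|(I-P_b)\overline X\|\le C2^{-\nu b}$, we obtain
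\begin{equation}\label{eq:fineerr}
\rms{z_n^\perp-(I-P_b)z^\star}\le C\bigl(N^22^{-\alpha s}+2^{-\nu b}\bigr)\eps_n\le C\eta\eps_n .
\end{equation}

\emph{The coarse iteration.}
Let $\zeta^i=c^i+(I-P_b)z^\star$ and $z^i=c^i+z_n^\perp$. Since $\zeta^0-z^\star=P_b(z_{n-1}-z^\star)$, we have $\rms{\zeta^0-z^\star}\le\eps_{n-1}\le4\eps_n$. Step (3) reads $\zeta^{i+1}=\Psi(\zeta^i)+\tau r^i$, where
\[
r^i=\bigl[\widehat\cG_n(z^i)-P_b\cG(z^i)\bigr]
+P_b\bigl[\cG(z^i)-\cG(\zeta^i)\bigr]
+(I-P_b)\bigl[\cG(z^\star)-\cG(\zeta^i)\bigr].
\]
We bound the first term by \eqref{eq:coarseerr} and \eqref{eq:fineerr}, the second by \eqref{eq:lip} and \eqref{eq:fineerr}, and the third by \eqref{eq:lip} and \eqref{eq:approx}. This gives
\[
\rms{r^i}\le C\eta\bigl(\eps_n+\rms{\zeta^i-z^\star}\bigr).
\]
The map $\Psi$ is Lipschitz and fixes $z^\star$, and $T$ is a constant. Induction on $i\le T$ therefore yields $\rms{\zeta^i-z^\star}\le C\eps_n$ and $\rms{\zeta^i-\Psi^i(\zeta^0)}\le C\eta\eps_n$. By Lemma~\ref{lem:damped} and \eqref{eq:fineerr},
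\[
\rms{z_n-z^\star}\le\bigl(\tfrac12+C\eta\bigr)\eps_n .
\]
The constant does not depend on $n$, $N$, $M_*$, $s$ or $b$. A sufficiently small $\eta_0$ closes the induction.
\end{proof}

\section{Algorithmic and Implementation Details}\label{sec:impl}

We now show how to run Algorithm~\ref{alg} without storing any fine-mesh field. We first describe how functions are represented, then treat a single solve, and finally add up work and memory.

\subsection{Streams}

A \emph{stream} of depth $\ell$ for a function $f$ is a deterministic procedure that attaches a list of numbers, its \emph{record}, to every dyadic cube of level at most $\ell$. The record of $\cD$ is computed from scratch, and every other record is computed from the record of the parent cube. A record on level $\ell$ has $O(1)$ entries. From them, the integral of $f$ against a multilinear polynomial over any dyadic subcube can be found in $O(1)$ operations. For example, $g$ has a stream of depth zero.

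The stream has \emph{cost} $(B,k_0)$ if computing a record on level $k$ takes at most
\[
B\,2^{-d\max\{k-k_0,0\}}
\]
operations. It has \emph{size} $\Sigma\ge1$ if no record has more than $\Sigma$ entries. It has \emph{workspace} $\Gamma$ if computing a record needs at most $\Gamma$ temporary numbers. We use three elementary facts.
\begin{enumerate}
\item[(S1)] Cost $(B,k_0)$ implies cost $(B,k_1)$ for all $k_1\ge k_0$.
\item[(S2)] A linear combination of two functions has a stream whose records are pairs of records. The shallower stream is continued by copying its last records. For a common $k_0$, the costs and sizes add, up to a constant factor. The workspace is the larger of the two, plus a multiple of the sizes.
\item[(S3)] If $k_0\le m\le\ell$ and $Q\in\cQ_m$, then walking from $\cD$ to $Q$ and visiting all descendants of $Q$ depth first takes work $C(\ell+1)B$ and memory $\Gamma+C(\ell+1)\Sigma$. Indeed, the records on each level cost at most $B$ in total.
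\end{enumerate}

\subsection{A single solve}

\begin{proposition}\label{prop:solver}
For $0\le k_0\le\ell$ there is a linear map $\widetilde R_{k_0,\ell}$ that satisfies \eqref{eq:tol} and has the following property. Suppose that $f$ has a stream of depth $\ell_f$, cost $(B,k_0)$, size $\Sigma$ and workspace $\Gamma$. Then $\widetilde R_{k_0,\ell}f$ has a stream of depth $\ell$ with
\[
\text{cost }\bigl(\Lambda(B+2^{d(\ell-k_0)}),k_0\bigr),\qquad
\text{size }\Lambda\Sigma,\qquad
\text{workspace }\Gamma+\Lambda\Sigma,
\]
whose records on level $\ell$ are nodal values. Here $\Lambda=C(1+\ell+\ell_f)^{q_0}$, and $q_0$ depends only on $d$. If instead the load vector of $f$ is stored, all nodal values can be computed with work and memory $C(1+\ell)^{q_0}2^{d\ell}$.
\end{proposition}

We prepare the proof by setting up the elimination. Identify a cube of $\cQ_k$ with its index in $\{0,\dots,2^k-1\}^d$, and let $\dist$ be the maximum distance between indices. Identify a cube of $\cQ_\ell$ also with the mesh node at its lower corner.

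On interior nodes, let $A$ be $2^{d\ell}$ times the Galerkin matrix of $\cA+\sigma_{k_0}$ in the nodal basis, and let $F$ be $2^{d\ell/2}$ times the load vector of $f$. A lower corner on $\partial\cD$ receives the diagonal entry $4^\ell$, no couplings and zero load. The vector $v=A^{-1}F$ consists of the nodal values of $R_{k_0,\ell}f$, multiplied by $2^{-d\ell/2}$. With this scaling, the Euclidean norm $|\cdot|$ is equivalent to the $L^2$ norm on $V_\ell$, and $|F|\le C\|f\|$.

The entries of $A$ are bounded by $C4^\ell$ and vanish beyond distance one. Let $\mathcal E(w)$ be the sum of the squared differences of $w$ over the edges of $\mathbb Z^d$, with $w$ extended by zero. Ellipticity and the Friedrichs inequality give
\begin{equation}\label{eq:equiv}
c\,w^\top Aw\le4^\ell\mathcal E(w)+4^{k_0}|w|^2\le C\,w^\top Aw .
\end{equation}

Let $\pi_k\colon\mathbb R^{\cQ_k}\to\mathbb R^{\cQ_{k-1}}$ sum over the children of each cube and multiply by $2^{-d/2}$. For $k_0\le k\le\ell$ put
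\[
\Theta_k=\pi_{k+1}\cdots\pi_\ell,\qquad A_k=(\Theta_kA^{-1}\Theta_k^\top)^{-1}.
\]
Then $\Theta_k\Theta_k^\top=I$, the matrix $\Theta_k^\top\Theta_k$ averages over the cubes of $\cQ_k$, and
\begin{equation}\label{eq:var}
y^\top A_ky=\min\{w^\top Aw:\Theta_kw=y\}.
\end{equation}
Let $E_k=I-\pi_k^\top\pi_k$ for $k>k_0$, and let $E_{k_0}=I$. The next lemma is a discrete version of the conditioning and decay estimates of \cite{MP,Owhadi}.

\begin{lemma}\label{lem:decay}
For $k_0\le k\le\ell$:
\begin{enumerate}
\item[(i)] $\|A_k\|\le C_14^k$ for a constant $C_1$;
\item[(ii)] $y^\top A_ky\ge c4^k|y|^2$ for all $y$ in the range of $E_k$;
\item[(iii)] $|A_k(Q,Q')|\le C4^ke^{-c\dist(Q,Q')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A cube $Q\in\cQ_k$ contains $n^d$ nodes, where $n=2^{\ell-k}$. In local indices, let $\chi_Q$ be the multiple of $\prod_i\sin(\pi(x_i+1)/(n+1))$, extended by zero, for which $\Theta_k\chi_Q$ is the unit vector of $Q$. Then $|\chi_Q|\le C$ and $\mathcal E(\chi_Q)\le Cn^{-2}$. Insert $w=\sum_Qy(Q)\chi_Q$ into \eqref{eq:var} and use \eqref{eq:equiv}, noting that an edge meets at most two cubes.

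(ii) The discrete Poincar\'e inequality on each cube gives
\begin{equation}\label{eq:poincare}
|w-\Theta_k^\top\Theta_kw|^2\le C4^{-k}w^\top Aw .
\end{equation}
Let $k>k_0$, $\pi_ky=0$ and $\Theta_kw=y$. Then $\Theta_{k-1}w=0$, so $|y|^2\le|w|^2\le C4^{-k}w^\top Aw$. For $k=k_0$ the same bound follows from \eqref{eq:equiv}.

(iii) We use the argument of Combes and Thomas \cite{CT}. Suppose that a symmetric matrix $\Omega\ge\mu I$ satisfies
\[
\sum_{x'}|\Omega(x,x')|\bigl(\cosh(\gamma\dist(x,x'))-1\bigr)\le\mu/2\qquad\text{for all }x .
\]
For an index set $\mathcal I$, let $W$ be the diagonal matrix with entries $e^{\gamma\dist(x,\mathcal I)}$. By the row sum bound, the symmetric part of $W\Omega W^{-1}$ is at least $\frac\mu2I$. Hence $\|W\Omega^{-1}W^{-1}\|\le2/\mu$. The block of $\Omega^{-1}$ between $\mathcal I$ and another set $\mathcal I'$ thus has norm at most $(2/\mu)e^{-\gamma\dist(\mathcal I,\mathcal I')}$.

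First take $\Omega=A+4^k\Theta_k^\top\Theta_k$ and $\gamma=\gamma_02^{k-\ell}$ with $\gamma_0\le1$. By \eqref{eq:poincare}, $\Omega\ge c4^kI$. Both summands contribute at most $C\gamma_0^24^k$ to the row sum, so a small constant $\gamma_0$ is admissible. Consequently
\[
\Omega'=4^k\Theta_k\Omega^{-1}\Theta_k^\top=(I+4^{-k}A_k)^{-1}
\]
has entries bounded by $Ce^{-\gamma_0\dist(Q,Q')}$. The identity follows from \eqref{eq:var} applied to $\Omega$. By (i), $\Omega'\ge cI$. We can therefore apply the argument again, to $\Omega'$ with a small constant $\gamma$, and obtain (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
\emph{Elimination.}
Let $G_k$ be the inverse of $E_kA_kE_k$ on the range of $E_k$, extended by zero. Put $v_k=\Theta_kv$ and $F_k=A_kv_k$. Block Gaussian elimination gives $v_{k_0}=G_{k_0}F_{k_0}$ and, for $k>k_0$,
\begin{equation}\label{eq:elim}
\begin{gathered}
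A_{k-1}=\pi_k(A_k-A_kG_kA_k)\pi_k^\top,\qquad F_{k-1}=\pi_k(I-A_kG_k)F_k,\\
v_k=G_kF_k+(I-G_kA_k)\pi_k^\top v_{k-1}.
\end{gathered}
\end{equation}
Let $\rho$ be an integer. Starting from $\tilde A_\ell=A$ and $\tilde F_\ell=F$, define $\tilde A_k$, $\tilde F_k$ and $\tilde v_k$ by the same formulas with two changes. We delete the entries of $\tilde A_{k-1}$ beyond distance $\rho$, and we replace $G_k$ by
\[
\tilde G_k=\frac1{C_14^k}\sum_{i<\rho}\Bigl(E_k-\frac{E_k\tilde A_kE_k}{C_14^k}\Bigr)^iE_k .
\]

Let $\delta_k=4^{-k}\|\tilde A_k-A_k\|$. While $\delta_k$ is below a small constant, the matrix in parentheses has norm at most $1-c$ by Lemma~\ref{lem:decay}(i) and (ii). Hence $4^k\|\tilde G_k-G_k\|\le C(\delta_k+e^{-c\rho})$. Deleting entries increases the norm of an error matrix by a factor of at most $(2\rho+1)^d$. By Lemma~\ref{lem:decay}(iii), it changes $A_{k-1}$ by at most $C4^ke^{-c\rho}$. Thus
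\[
\delta_{k-1}\le C\rho^d(\delta_k+e^{-c\rho}),\qquad\delta_\ell=0 .
\]
Take $\rho=C_2(\ell+1)^2$ with a large integer constant $C_2$. Then $\delta_k\le(C\rho^d)^\ell e^{-c\rho}\le e^{-c\rho/2}$ for all $k$.

By \eqref{eq:elim}, $v$ is a sum of at most $\ell+1$ products applied to $F$, each with at most $2\ell+1$ factors of bounded norm. Each factor is perturbed by at most $Ce^{-c\rho/2}$, so $|\tilde v_\ell-v|\le C^{\ell+1}e^{-c\rho/2}|F|$. We define $\widetilde R_{k_0,\ell}f$ by the interior entries of $\tilde v_\ell$. For large $C_2$, \eqref{eq:tol} holds.

\emph{Locality.}
All matrices in the modified recursion have bandwidth $O(\rho^2)$. This already proves the statement about a stored load vector. For a box $\cB$ of cubes on one level, let $\cB^{+i}$ be the set of cubes on that level within distance $i$ of $\cB$. There is an integer $r\le C\rho^2$ with two properties.
\begin{enumerate}
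\item[(a)] Row $Q$ of $(\tilde A_k,\tilde F_k)$ is determined by the rows of $(\tilde A_{k+1},\tilde F_{k+1})$ at the children of $Q^{+r}$.
\item[(b)] The value $\tilde v_k(Q)$ is determined by the rows of $(\tilde A_k,\tilde F_k)$ on $Q^{+r}$ and, if $k>k_0$, by $\tilde v_{k-1}$ at the parents of $Q^{+r}$.
\end{enumerate}
Each of these evaluations takes a number of operations polynomial in $r$.

\emph{Recomputation.}
If $\ell_f<\ell$, continue the stream of $f$ to depth $\ell$ by copying. In either case it has cost $(B',k_0)$ with $B'=B+C2^{d(\ell-k_0)}$. In the rest of the proof, the constant and exponent in $\Lambda$ may be increased finitely often.

For $k\ge k_0$ we define a routine $\mathrm{Up}(k,\cB)$. It receives the records of $f$ on $\cB^{+2r}$ and returns the rows of $(\tilde A_k,\tilde F_k)$ on $\cB$.

If $k=\ell$, it assembles these rows, and it obtains the loads by a depth-first traversal of the stream of $f$. If $k<\ell$, it splits the children of $\cB^{+r}$ into $2^d$ congruent boxes $\cB'$. For one box at a time, it computes the records of $f$ on $(\cB')^{+2r}$, whose parents lie in $\cB^{+2r}$, and calls $\mathrm{Up}(k+1,\cB')$. Then it applies (a).

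The side of a box, counted in cubes, grows by at most $2r$ per level. Starting from side $O(r)$, all boxes therefore contain at most $\Lambda$ cubes. On level $k'$ there are $2^{d(k'-k)}$ calls, each costing at most $\Lambda B'2^{-d(k'-k_0)}$ apart from its subcalls. The total work is at most $\Lambda B'2^{-d(k-k_0)}$. Only one call per level is active, and only one record of $f$ is being computed at any time. The memory is thus at most $\Gamma+\Lambda\Sigma$.

\emph{The new stream.}
The record of $Q\in\cQ_k$ consists of the records of $f$ on $Q^{+5r}$ and, if $k\ge k_0$, of the values of $\tilde v_k$ on $Q^{+2r}$. The records of $f$ are computed from those held by the parent of $Q$. To obtain the values, we call $\mathrm{Up}(k,Q^{+3r})$ and apply (b). This is possible because the parents of $Q^{+3r}$ lie within distance $2r$ of the parent of $Q$. On level $\ell$ we keep only the nodal values at the corners of $Q$. The stated cost, size and workspace follow.
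\end{proof}

\subsection{Work and memory of the optimization}

Every sample recomputes the control that it reads, and doing so evaluates further samples. Each layer of this recursion loses a polylogarithmic factor. The factor $2^{-\nu b}$ in \eqref{eq:err2} lets the details of $z_n$ be built from much less accurate iterates, and we show that this gain outweighs the loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters and accuracy.}
We may assume that $\eps$ is smaller than a suitable constant. Let $N$ be the least integer with $\eps_N\le\eps$. Let $M_*$ and $s$ be the least positive integers for which the first two terms in \eqref{eq:eta} are each at most $\eta_0/3$. We will choose $b>s$ of order $\log N$, with $2^{-\nu b}\le\eta_0/3$. Then $b\le N$ for small $\eps$. Since $\Pi$ is nonexpansive, Theorem~\ref{thm:conv} gives the error bound.

Call a quantity \emph{polynomial} if it is at most $CN^{q'}$, with $q'$ depending only on $d$ and $t$. For $b\le N$, all streams below have depth at most $CN$. From now on, $\Lambda$ is a fixed polynomial bound for the overhead of $K+1$ nested applications of Proposition~\ref{prop:solver} and (S1)--(S3). It does not depend on $b$.

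\emph{A stream for the iterates.}
Let $z=c+z_n^\perp$, where $c$ is a stored element of the range of $P_b$. We use a stream of depth $m_n+b\le n+b$. The record of $Q\in\cQ_m$ is the restriction of $P_{\min\{m,m_n\}+b}\,z$ to $Q$.

The record of $\cD$ is $c$. To pass from $Q\in\cQ_m$ to a child, we add $-(\lambda\omega_n)^{-1}\Delta_{n,m}|_Q$ if $m<m_n$, and then restrict. The size is $\Sigma=C2^{db}$ for every $n$. On a cube of the last level $z$ is affine, so $\Pi z$ is affine on each of at most three polytopes and can be integrated in $O(1)$ operations. The same records therefore form a stream for $\Pi z$.

We claim that this stream has cost $(W_n,0)$, where
\begin{equation}\label{eq:W}
W_n=C_32^{d(n+b)}+w\,2^{\kappa\alpha n}
\end{equation}
and $w$ is specified below. The first term pays for the restrictions and additions. It remains to pay for $\Delta_{n,m}|_Q$. We use induction on $n$, starting from $m_0=0$.

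Consider one sample of $X_{m,j}(z_j)|_Q$, where $j<n$. Proposition~\ref{prop:solver} gives a stream for $y_j$, and traversing it yields $Y_j(z_j)$. Next we apply the proposition to each step of \eqref{eq:zoom}, using (S1), (S2) and $\ell_i-k_i=j+p_m$. This gives a stream for $S_{m,j}(y_j-g)$ whose cost has second entry $k_{K-1}\le m$. By (S3), we can traverse it below $Q$ and accumulate the $O(2^{db})$ moments that determine its detail on $Q$. The sample therefore costs at most
\[
\Lambda\bigl(W_j+2^{d(j+p_m)}\bigr)
\le C\Lambda\,2^{\kappa\alpha j}\,2^{(\nu\kappa-d)m}\bigl(w+2^{d\nu b/\alpha}\bigr).
\]
Here we used $p_m\ge b$, $d\le\kappa\alpha$ and \eqref{eq:K}.

Since $\kappa\ge2$,
\[
\sum_{j\le L_{n,m}}M_j2^{\kappa\alpha j}\le CN2^{\kappa\alpha L_{n,m}}\le CN2^{\kappa\alpha(n+s)-\kappa\nu(m+b)} .
\]
Evaluating $\Delta_{n,m}|_Q$ thus costs at most
\[
2^{-d(m+1)}\,2^{\kappa\alpha n}\cdot\Lambda_12^{-\kappa\nu b}\bigl(w+2^{d\nu b/\alpha}\bigr),
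\qquad\Lambda_1=C\Lambda N2^{\kappa\alpha s}.
\]
The number $\Lambda_1$ is polynomial and independent of $b$. We require $2^{\kappa\nu b}\ge2\Lambda_1$ and set
\begin{equation}\label{eq:w}
w=2\Lambda_12^{-(\kappa-d/\alpha)\nu b}.
\end{equation}
Then $\Lambda_12^{-\kappa\nu b}(w+2^{d\nu b/\alpha})\le w$, which proves \eqref{eq:W}.

If $4t>d$, then $\kappa=2>d/\alpha$, and we require in addition that
\begin{equation}\label{eq:wsmall}
w\le(\Lambda N^5)^{-1}.
\end{equation}
Let $b$ be the least integer that meets all requirements. Then $2^b$ and $w$ are polynomial.

\emph{Memory.}
Samples are processed one at a time and added to an accumulator of size $O(\Sigma)$. Nothing else about a sample is kept. By Proposition~\ref{prop:solver} and (S2), the workspace $\Gamma_n$ of the stream for $z_n$ satisfies
\[
\Gamma_n\le\max_{j<n}\Gamma_j+C\Lambda\Sigma,\qquad\text{so}\qquad\Gamma_n\le CN\Lambda\Sigma .
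\]
The estimator \eqref{eq:coarse} and the final output traverse such streams in the same way. The stored values $c_n$ and $\omega_n$ take $O(N\Sigma)$ numbers. The total memory is therefore polynomial.

\emph{Work.}
Since $s<b$, one sample of $Z_j-Z_{j-1}$ costs at most $C\Lambda W_j$ for every $j\le n$. The $j$-th term of \eqref{eq:coarse} thus costs at most
\begin{equation}\label{eq:term}
C\Lambda N^44^{\alpha(n-j)}W_j .
\end{equation}
By \eqref{eq:W}, this is $2^{\kappa\alpha n}$ times a polynomial factor. There are $T+1$ calls for each $n$, and writing out $z_N$ costs $CNW_N$. The total work is at most $C\eps^{-\kappa}|\log\eps|^q$. This settles the case $4t\le d$.

Now let $4t>d$, that is, $2\alpha>d$. Let $j_0$ be the least integer with $2^{db-(2\alpha-d)j_0}\le(\Lambda N^5)^{-1}$. Then $2^{j_0}$ is polynomial. For $j>j_0$, \eqref{eq:W} and \eqref{eq:wsmall} give
\[
W_j\le C4^{\alpha j}/(\Lambda N^5).
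\]
The terms \eqref{eq:term} with $j>j_0$ therefore sum to $O(4^{\alpha n})$, and the output costs $O(4^{\alpha N})$.

For $j\le\min\{j_0,n-1\}$, fields on level $j$ fit into polynomial memory. We compute the load vectors of $\Pi z_j$ and $\Pi z_{j-1}$ once per call, accumulate the samples in $V_j$, and apply $P_b$ once at the end. The operations done once per call have polynomial cost. By the last statement of Proposition~\ref{prop:solver}, the samples cost at most
\[
C\sum_{j\ge0}(j+1)^{q_0+4}\,4^{\alpha(n-j)}2^{dj}\le C4^{\alpha n}.
\]
A remaining term with $j=n\le j_0$ has polynomial cost by \eqref{eq:term}. Summing over $n\le N$ gives total work $O(4^{\alpha N})=O(\eps^{-2})$.
\end{proof}

\section{A Lower Bound for Standard Batch Gradients}\label{sec:lower}

Proposition~\ref{prop:solver} makes a single accurate solve cheap in both work and memory. We now show that the same is false for a batch. At $u=0$ all samples have the same entropic weight. On a single level $\ell$, the gradient estimator of \cite{BGSV} for coefficients $a_1,\dots,a_M$ is then
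\begin{equation}\label{eq:batch}
-\frac1M\sum_{i=1}^MR_{0,\ell}[a_i]\,g .
\end{equation}
In this section memory is counted in bits and includes the complete state of the program. The algorithm knows the coefficients and may use a read-only random tape. It reads the load vector of $g$ one entry at a time, and it writes each nodal value once, in any order. The proof follows the method of Borodin and Cook \cite{BC}, as applied to matrix--vector products by Abrahamson \cite{Abr}.

\begin{theorem}\label{thm:lower}
Let $d=1$ and $n=2^\ell\ge16$, and let $M\le n/4$ be a positive even integer. There are $1$-Lipschitz coefficients $a_1,\dots,a_M$ with values in $[1/2,2]$ for which the following holds. Suppose that an algorithm with $\mathrm{Mem}<M/2$ bits of memory computes all nodal values of \eqref{eq:batch} to within $n^{-10}$, with probability at least $2/3$, for every $g$ with $|g|\le3$. Then its worst-case number of reads is at least
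\[
\frac{n^2}{64(\mathrm{Mem}+1)} .
\]
\end{theorem}

For $M$ of order $\sqrt n$ and polylogarithmic memory, the work is thus nearly $n^2$. With unlimited memory it is $O(Mn)=O(n^{3/2})$.

\begin{proof}
\emph{The batch.}
Let $h=1/n$, and let $p$ be a prime with $n<p<2n$. For $0\le i<M/2$, define nodal functions $e_i$ by $e_i(0)=e_i(1)=0$ and $e_i(kh)=k^i\bmod p$ for $0<k<n$. For each $i$ and each sign, put $\varphi(x)=x\pm h^4e_i(x)$.

We choose a coefficient whose mean over each element $(x,x+h)$ is $h/(\varphi(x+h)-\varphi(x))$. These means differ from $1$ by at most $4h^2$. Adding a multiple of a tent function to the constant $1$ on each element therefore gives a $1$-Lipschitz coefficient with values in $[1/2,2]$. The inverse of its stiffness matrix has entries $\varphi(x)(1-\varphi(x'))$ for $x\le x'$. The mean of these entries over the $M$ coefficients is
\[
x(1-x')-\frac{2h^8}M\,U(x,x'),\qquad U=\sum_ie_ie_i^\top .
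\]

Call the nodes in $(1/2,3/4]$ \emph{inputs} and those in $(0,1/4]$ \emph{outputs}. There are $n/4$ of each. Let $\beta$ be a vector of zeros and ones supported on the inputs, and let $g\in V_\ell$ have load vector $h\beta$. Diagonal dominance of the mass matrix gives $|g|\le3$.

At an output $x$, the value of \eqref{eq:batch} is an integer multiple of $h^3$ plus $(2h^9/M)(U\beta)(x)$. The second term lies in $[0,h^6]$, the number $(U\beta)(x)$ is an integer, and $2h^9/M\ge8h^{10}$. Hence a value that is correct to within $h^{10}$ determines $(U\beta)(x)$.

Put $k=\mathrm{Mem}+1\le M/2$. Consider a submatrix of $U$ with $k$ output rows and at least $n/8\ge M/2$ input columns. Modulo $p$, it is the product of a $k\times(M/2)$ Vandermonde matrix of rank $k$ and a transposed Vandermonde matrix of rank $M/2$. It therefore has rank $k$ modulo $p$, and hence over the rationals.

\emph{Counting.}
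Let $\beta$ be uniformly distributed, and fix the random tape so that the success probability is at least $2/3$. Divide a run into phases of $n/8$ reads.

Start the algorithm in any fixed memory state and run it for one phase. Conditionally on the bits read, the values it writes are fixed, and at least $n/8$ input bits remain uniformly distributed. By the rank property, it writes correct values at $k$ outputs, and no incorrect value, with probability at most $2^{-k}$. There are at most $2^{\mathrm{Mem}}$ states. So with probability at least $1/2$ this happens for no starting state.

Consequently there is a successful run in which every phase writes fewer than $k$ of the $n/4$ output values. This run has more than $n/(4k)$ phases. Since $k\le n/8$, it makes at least $\frac n8\bigl(\frac n{4k}-1\bigr)\ge n^2/(64k)$ reads.
\end{proof}

Algorithm~\ref{alg} avoids this bound because it never forms an accurate mean of global finite element solutions. Each detail of each sample is computed only to the accuracy that its level in \eqref{eq:detail} requires.

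\section{Outlook and Conclusion}\label{sec:outlook}

For problem \eqref{eq:problem} under Assumption~\ref{ass:reg}, polylogarithmic memory suffices to reach the MLMC work exponent. When $4t>d$, not even a logarithmic factor is lost. The power-law memory limit of MLSGD is thus a property of that method and can be removed by changing how the gradient is estimated and the control is represented.

The result is asymptotic, and we have not implemented the method. The exponent $q$ from our proof is large, and the constants grow at least exponentially in $\theta$. Batch sizes are fixed in advance from the constants of the problem, whereas \cite{BGSV} adapts them during the run. Rounding errors are not analyzed. A practical version would store as many levels as the machine can hold and use \eqref{eq:detail} only beyond them.

Natural next questions concern general domains, unbounded coefficients and nonsmooth risk measures. It would also be useful to extend Theorem~\ref{thm:lower} to higher dimensions. For wave equations, another direction suggested in \cite{BGSV}, the smoothing and locality used here are absent, and we do not know whether small memory can be achieved at the same work.

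\end{document}
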